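# Duality gaps of iterated Wolfe type duals for multiobjective bilevel programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Hang and Dieu proposed a Wolfe type dual for multiobjective bilevel programs with equilibrium constraints, with multipliers on the pieces of a max–min function. These pieces form disjunctions, and weak duality can fail when they are treated as constraints. Treating them as disjunctions gives a valid dual that can be iterated. We ask how the duality gap depends on the number $r$ of iterations.

We assume convex data, a lower level in which the leader acts affinely on the right-hand sides, a compact constraint region and a lower level Slater condition. Then the gap tends to zero. For affine data we prove a dichotomy: the gap either decays at least geometrically or has exact order $r^{-1/2}$. An explicit constant $\gamma$ decides which case occurs. If the scalarized solution set has dimension at most one, $\sqrt r$ times the gap tends to $\gamma/\sqrt{2\pi}$. If it is a single point, we characterize when the gap vanishes at a finite depth.

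**Keywords** Multiobjective bilevel programming · Equilibrium constraints · Wolfe type dual · Disjunctive closure · Duality gap

**Mathematics Subject Classification** 90C26 · 90C29 · 90C33 · 90C46

## 1 Introduction

In a bilevel program the follower's decision $y$ must minimize $f(x,\cdot)$ subject to $k(x,\cdot)\le0$. Gadhi and Dempe (2012) expressed this requirement by one inequality $\Psi(x,y)\le0$, where $\Psi$ is a maximum, over alternative responses $z$, of a minimum. The inequality says that each $z$ is either no better than $y$ or not strictly feasible.

Su et al. (2021) used $\Psi$ to formulate a dual in the sense of Wolfe (1961) for multiobjective bilevel programs with equilibrium constraints. Their Lagrangian gives each active piece of the minimum its own multiplier. At a feasible point, however, only one of the pieces needs to be nonpositive, and Example 1 shows that their weak duality theorem fails for affine data. The natural remedy is the disjunctive principle of Balas (1998): the same affine minorant of the objective must be certified separately for each piece. The new minorants can then be used again, which gives a dual of every depth $r$. Our question is: *how deep must one go before this dual becomes strong?*

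Several ingredients are known.

- The sets excluded by these disjunctions are the bilevel-free sets of Fischetti et al. (2018). They generate cuts for integer bilevel programs in Gaar et al. (2022) and Blanco et al. (2026).
- Convergence of iterated closures, without rates, was proved for various families of excluded sets by Owen and Mehrotra (2001), Del Pia and Weismantel (2012), Averkov (2011) and Bienstock et al. (2020).
- For split cuts, infinite rank was discovered by Cook et al. (1990) and studied further by Basu et al. (2012). Kojima and Takeda (2001) gave upper iteration bounds for successive convex relaxations of quadratic systems.
- Other routes to exactness use the value function (En-Naciri et al. 2022) or the follower's complementarity conditions (Audet et al. 2007). The latter give facial disjunctions, at the price of additional variables.

To our knowledge, no convergence rate has been determined for the closures generated by follower responses. Let $\delta_r$ be the gap at depth $r$. Under assumptions (A1) and (A2) below we prove $\delta_r\to0$, with a dimension-free bound of order $r^{-1/2}$ whenever the constraint residual is an exact penalty. Our main results concern affine data:

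1. Either $\delta_r=O(\theta^r)$ with $\theta<1$, or $\delta_r$ has exact order $r^{-1/2}$. The second case occurs precisely when the constant $\gamma$ in (4.3) is positive.
2. If the scalarized solution set has dimension at most one, then $\sqrt r\,\delta_r\to\gamma/\sqrt{2\pi}$.
3. If that set is a single point, an explicit condition decides whether $\delta_r=0$ for some $r$.

Two ideas are borrowed from repeated games. The quadratic variation argument in Theorem 2 is that of Aumann and Maschler (1995). The Gaussian profile used in Theorems 3 and 4 is the one found by Mertens and Zamir (1977) for the maximal variation of a bounded martingale.

Section 2 fixes the setting. Section 3 introduces the duals and proves weak and asymptotic strong duality. Section 4 treats affine data.

## 2 Preliminaries and definitions

We write $I_n=\{1,\dots,n\}$ and $w=(x,y)\in\mathbb R^{q_1}\times\mathbb R^{q_2}=\mathbb R^N$. Vector inequalities, including strict ones, hold in every component, and $\max\emptyset=-\infty$. The problem is

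$$
\begin{aligned}
\text{Minimize}\quad&F(w)=(F_1(w),\dots,F_q(w))\\
\text{subject to}\quad&g(w)\le0,\quad h(w)=0,\\
&G(w)\ge0,\quad H(w)\ge0,\quad G(w)^TH(w)=0,\\
&y\in S(x):=\operatorname{argmin}_z\{f(z):k(x,z)\le0\},
\end{aligned}\tag{MBPP}
$$

where $G,H$ have $p$ components and $k$ has $l$ components. Let $K$ be its feasible set, and let
$$P=\{w:g(w)\le0,\ h(w)=0,\ G(w)\ge0,\ H(w)\ge0,\ k(w)\le0\}.$$
The following assumptions are in force throughout.

**(A1)** The functions $F_i$, $g_i$ and $f$ are finite and convex, and $h,G,H$ are affine. Moreover, $k_j(x,y)=b_j(y)-a_j(x)$, with $b_j$ finite and convex and $a_j$ affine.

**(A2)** The set $P$ is compact and $K\neq\emptyset$. For each $(x,y)\in P$ there is $z$ with $k(x,z)<0$.

For a finite convex function, a bounded upper semi-regular convexificator that makes it $\partial^*$-convex has the convex subdifferential as its convex hull. We therefore use the subdifferential $\partial$.

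Put $a_0(w)=f(y)$ and $b_0(z)=f(z)$, and define
$$\Psi(w)=\sup_{z\in\mathbb R^{q_2}}\ \min_{0\le i\le l}\big(a_i(w)-b_i(z)\big).$$
Su et al. (2021) merge the last $l$ pieces by means of an oriented distance, which does not change the positive part of the minimum. They also restrict $z$ to a compact set containing the follower's feasible sets. Responses outside such a set exclude no point of $P$.

**Definition 1** The *disjunctions* of (MBPP) are the finite sets of convex functions
$$D_z=\{a_i-b_i(z):0\le i\le l\}\quad(z\in\mathbb R^{q_2}),\qquad D^j=\{G_j,H_j\}\quad(j\in I_p).$$
A disjunction $D$ excludes the open set $B_D=\{w:c(w)>0\text{ for all }c\in D\}$. We write $B_z=B_{D_z}$ and
$$\Phi(w)=\max\Big\{0,\ \sup_D\min_{c\in D}c(w)\Big\}.$$

Let $L>0$ be a common Lipschitz constant on $P$ of the functions $a_i,G_j,H_j$. Let $P$ lie in a Euclidean ball with center $w^\circ$ and radius $R$.

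**Proposition 1** *We have $K=P\setminus\bigcup_DB_D=\{w\in P:\Phi(w)=0\}$, and $\Phi$ is finite and $L$-Lipschitz on $P$.*

**Proof** A point $w\in P$ lies in $B_z$ exactly when $k(x,z)<0$ and $f(z)<f(y)$, and then $y\notin S(x)$. Conversely, if $y\notin S(x)$, we obtain such a $z$ by moving a better feasible response slightly towards a Slater point. The disjunctions $D^j$ express complementarity. Finally, $\Phi$ is a supremum of $L$-Lipschitz functions and vanishes on $K\ne\emptyset$. □

Fix a reference vector $\bar F\in\mathbb R^q$ and put
$$\phi(w)=\max_{i\in I_q}\big(F_i(w)-\bar F_i\big),\qquad v=\min_K\phi,\qquad M=\operatorname{argmin}_K\phi.$$
A point $\bar w\in K$ is weakly efficient exactly when $v=0$ for $\bar F=F(\bar w)$.

Choose $\bar t>\max_P\phi$. For $u=(w,t)$ define
$$Q=\{u:w\in P,\ \phi(w)\le t\le\bar t\},\qquad \widehat K=\{u\in Q:w\in K\},\qquad \ell(u)=v-t.$$
Thus $\ell\le0$ on $\widehat K$. We regard functions of $w$ as functions of $u$, and the sets $B_D$ as cylinders in $\mathbb R^{N+1}$.

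**Definition 2** For a compact convex set $X\subset Q$, put
$$X_0=X,\qquad X_{r+1}=\bigcap_D\operatorname{conv}(X_r\setminus B_D).$$

These sets are compact and convex. They decrease with $r$, increase with $X$, and contain $X\cap\widehat K$. If $X'$ is a face of $X$, then
$$X_r\cap X'=X'_r.\tag{2.1}$$
This follows by induction from $(\operatorname{conv}A)\cap X'=\operatorname{conv}(A\cap X')$ for $A\subset X$. See Cornuéjols and Patil (2026) for a general study of this property.

For a function $\chi$ defined on $X$ and differentiable at $u$, put
$$\mathcal E_\chi(u,u')=\chi(u)+\langle\nabla\chi(u),u'-u\rangle-\chi(u').$$

**Proposition 2** *Let $\epsilon>0$, let $\ell\le\epsilon\chi$ on $X_r$, and let $\chi$ be differentiable at $u\in X_{r+1}$. If $\{u'\in X:\mathcal E_\chi(u,u')<\tau\}\subset B_z$ for some $z$, then $\ell(u)\le\epsilon(\chi(u)-\tau)$.*

**Proof** On $X_r\setminus B_z$ we have
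$$\ell\le\epsilon\big(\chi(u)+\langle\nabla\chi(u),\cdot-u\rangle-\tau\big).$$
This affine inequality extends to the convex hull, which contains $u$. □

The next example shows why the pieces of $\Psi$ cannot be added to a single Lagrangian.

**Example 1** For $x,y\in\mathbb R$, take $f(y)=y$, $k=(x-y,\ y-2)$ and $g=(-x,\ y-1)$, with no other constraints. Then
$$P=\{0\le x\le y\le1\},\qquad K=\{(x,x):0\le x\le1\}.$$
Let $F=-y$. At $w=(0,0)$ the maximum defining $\Psi$ is attained at $z=0$, and the piece $y-z$ is active. Give this piece the multiplier $1$ and all other constraints the multiplier $0$.

The Lagrangian is identically zero, so we obtain a feasible point of the dual (WMBPP) of Su et al. (2021) with value $0$. But $F(1,1)=-1$, contrary to their Theorem 2. The step that fails is their inequality (4.6), since $z=0$ is not a feasible response to $x=1$.

## 3 The iterated Wolfe type dual

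For a finite convex function $c$, let $\mathcal T(c)$ be the convex hull of its *tangents*
$$c(w')+\langle\xi,\cdot-w'\rangle,\qquad w'\in\mathbb R^N,\quad\xi\in\partial c(w').$$
Consider the Lagrangians
$$\mathcal L=\sum_{i\in I_q}s_i(F_i-\bar F_i)+\langle\mu^g,g\rangle+\langle\mu^h,h\rangle+\langle\mu^k,k\rangle-\langle\mu^G,G\rangle-\langle\mu^H,H\rangle,$$
where $s,\mu^g,\mu^k,\mu^G,\mu^H\ge0$ and $\sum_is_i=1$. Identifying numbers with constant functions, define sets of affine functions by
$$\mathcal A_0=\operatorname{conv}\bigcup_{\mathcal L}\mathcal T(\mathcal L)-\mathbb R_+,\qquad
\mathcal A_{r+1}=\operatorname{conv}\bigcup_D\ \bigcap_{c\in D}\big(\mathcal A_r+\mathbb R_+\mathcal T(c)\big).\tag{3.1}$$

**Definition 3** The *Wolfe type dual of depth $r$* is
$$\text{maximize } t\in\mathbb R\quad\text{subject to}\quad t\in\mathcal A_r.\tag{W$_r$}$$
Its supremum is denoted by $d_r$, and its gap by $\delta_r=v-d_r$.

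Wolfe's constraint $0\in\partial\mathcal L(w')$ says that the constant $\mathcal L(w')$ is a tangent, so it gives a feasible point at depth zero. At each later depth every piece $c$ has its own multiplier, as in Su et al. (2021). The intersection in (3.1) requires each piece to prove the same bound.

**Theorem 1** (Weak duality and the dual value) *If $t$ is feasible for $(\mathrm W_r)$, no $w\in K$ satisfies $F_i(w)<\bar F_i+t$ for all $i\in I_q$. Moreover,*
$$d_r=\min\{t:(w,t)\in Q_r\},\qquad \delta_r=\max_{Q_r}\ell\ge0.\tag{3.2}$$

**Proof** We first record a fact about conjugates. Let $\mathcal A$ be a convex set of affine functions with $\mathcal A-\mathbb R_+=\mathcal A$, in which every slope occurs. Then, for affine $\beta$,
$$\inf(\sup\mathcal A-\beta)>0\quad\Longrightarrow\quad\beta\in\mathcal A.\tag{3.3}$$
Indeed, $\Gamma(\xi)=\inf\{\tau:\langle\xi,\cdot\rangle-\tau\in\mathcal A\}$ is convex and nowhere $+\infty$. It is therefore finite everywhere or identically $-\infty$, and in both cases $\Gamma=\Gamma^{**}$. Since $\Gamma^*=\sup\mathcal A$, the hypothesis for $\beta=\langle\xi,\cdot\rangle-\tau$ gives $\Gamma(\xi)<\tau$, as required.

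For a compact convex set $C$, put $V_C(w)=\inf\{t:(w,t)\in C\}$. Clearly $\sup\mathcal A_0=V_Q$. The function $\Gamma$ associated with $\mathcal A_0$ thus has the everywhere finite closure $V_Q^*$. Its domain is convex and dense, so every slope occurs in $\mathcal A_0$. The sets $\mathcal A_r$ increase with $r$. Hence (3.3) applies to all $\mathcal A_r$ and all $\mathcal A_r+\mathbb R_+\mathcal T(c)$.

Suppose that $\sup\mathcal A_r=V_{Q_r}$. The supremum of $\mathcal A_r+\mathbb R_+\mathcal T(c)$ equals $V_{Q_r}$ on $\{c\le0\}$ and $+\infty$ elsewhere. Consequently, the members $\beta$ of the intersection in (3.1) satisfy $\beta(w)\le t$ on $Q_r\setminus B_D$. By (3.3) and compactness, the intersection contains every $\beta$ that satisfies this inequality strictly. Its supremum is therefore $V_{C_D}$, where $C_D=\operatorname{conv}(Q_r\setminus B_D)$.

By induction, $Q_r$ and each $C_D$ contain $(w,\bar t)$ whenever they contain $(w,t)$. Hence $\sup_DV_{C_D}=V_{Q_{r+1}}$. This proves $\sup\mathcal A_r=V_{Q_r}$ for all $r$. Applying (3.3) to constants gives the formula for $d_r$. The remaining assertions follow from $\widehat K\subset Q_r$. □

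**Theorem 2** (Asymptotic strong duality) *For all $\rho\ge0$ and $r\ge1$,*
$$d_r\ge\min_P(\phi+\rho\Phi)-\frac{\rho LR}{\sqrt r}.\tag{3.4}$$
*Furthermore, $\bigcap_rQ_r=\operatorname{conv}\widehat K$ and $\delta_r\to0$. In particular, $\bar w\in K$ is weakly efficient if and only if $d_r\to0$ for $\bar F=F(\bar w)$.*

**Proof** Fix $u\in Q_r$ and $0<\theta<1$. We construct a finitely valued martingale $U_j=(W_j,T_j)\in Q_{r-j}$, $0\le j\le r$, with $U_0=u$.

If $\Phi(W_j)=0$, put $U_{j+1}=U_j$. Otherwise choose $D$ with $\min_{c\in D}c(W_j)\ge\theta\Phi(W_j)$. Write $U_j$ as a convex combination of points of $Q_{r-j-1}\setminus B_D$, and draw $U_{j+1}$ from these points with the corresponding weights. In both cases
$$L\|W_{j+1}-W_j\|\ge\theta\Phi(W_j).$$
Orthogonality of martingale increments gives
$$\theta^2\sum_{j<r}\mathbb E\,\Phi(W_j)^2\le L^2\,\mathbb E\|W_r-w^\circ\|^2\le L^2R^2.$$
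Thus $\mathbb E\,\Phi(W_j)\le LR/(\theta\sqrt r)$ for some $j$, while $\mathbb EU_j=u$. Letting $\theta\to1$, we obtain for every affine function $m$ of $u$
$$m\le\rho\Phi\ \text{ on }Q\quad\Longrightarrow\quad m\le\rho LR/\sqrt r\ \text{ on }Q_r.\tag{3.5}$$
The choice $m=\min_P(\phi+\rho\Phi)-t$ gives (3.4).

If $m<0$ on $\widehat K$, compactness yields $m\le\rho\Phi$ on $Q$ for some $\rho$. By (3.5), $m\le0$ on $\bigcap_rQ_r$. Strict separation now identifies this intersection with the compact set $\operatorname{conv}\widehat K$. Finally, (3.2) and compactness give $\delta_r\to0$. □

The efficient point in Theorem 2 need not minimize any weighted sum of the objectives.

## 4 Applications to problems with affine data

In this section $F,g,f,k$ are affine, so that $Q$ is a polytope. We use the following observation repeatedly. It is proved by checking the vertices.

**(V)** Let $e$ be affine and nonnegative on a polytope. Let $c$ be finite and convex, with $c\le0$ at the points of the polytope where $e=0$. Then $c\le Ce$ on the polytope for some $C>0$.

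Write $a=(a_0,\dots,a_l)$ and $b=(b_0,\dots,b_l)$. Let $\Lambda$ be the set of vertices of
$$\Big\{\lambda\in\mathbb R_+^{l+1}:\ \sum_i\lambda_i=1,\ \ \langle\lambda,b(z)\rangle\text{ does not depend on }z\Big\},$$
and put
$$\sigma_\lambda(w)=\langle\lambda,a(w)-b(z)\rangle=-\sum_{j\in I_l}\lambda_jk_j(w).$$
The second expression comes from $z=y$ and shows that $\sigma_\lambda\ge0$ on $P$. The equation $\sigma_\lambda(w)=0$ says that $\lambda$ is a Fritz John multiplier of the follower at $w$.

**Proposition 3** *The set $\Lambda$ is nonempty and $\Psi=\min_{\lambda\in\Lambda}\sigma_\lambda$. Moreover:*

*(i) If $\tau\in\mathbb R^{l+1}$ and $\langle\lambda,\tau\rangle<\sigma_\lambda(u)$ for all $\lambda\in\Lambda$, then some $B_z$ contains $\{u':a(u')\ge a(u)-\tau\}$.*

*(ii) If $u,u'\in\operatorname{cl}B_z$ and $\lambda\in\Lambda$, then*
$$\sum_i\lambda_i|a_i(u)-a_i(u')|\le\sigma_\lambda(u)+\sigma_\lambda(u').$$

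**Proof** By Motzkin's theorem of the alternative, the system $b(z)<a(u)-\tau$ is solvable exactly when $\langle\lambda,\tau\rangle<\sigma_\lambda(u)$ for all $\lambda\in\Lambda$. This gives (i). Taking all $\tau_i$ equal gives the formula for $\Psi$, and $\Lambda\ne\emptyset$ because $\Psi\le0$ on $K$.

For (ii), we have $a(u)\ge b(z)$ and $a(u')\ge b(z)$. Hence
$$|a_i(u)-a_i(u')|\le\big(a_i(u)-b_i(z)\big)+\big(a_i(u')-b_i(z)\big).$$
Multiply by $\lambda_i$ and sum. □

For $I\subset I_p$, the *branch* $P^I$ is the face of $P$ on which $G_j=0$ for $j\in I$ and $H_j=0$ for $j\notin I$. Let $Q^I$ be the corresponding face of $Q$. Only the sets $B_z$ can exclude points of a branch. By Propositions 1 and 3,
$$u\in Q^I,\ \ \sigma_\lambda(u)=0\quad\Longrightarrow\quad u\in\widehat K,\ \ \ell(u)\le0.\tag{4.1}$$

**Proposition 4** *We have $\delta_r=O(r^{-1/2})$ and*
$$\delta_{r+p}\le\max_I\max_{(Q^I)_r}\ell\le\delta_r.\tag{4.2}$$

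**Proof** By (4.1) and (V), there is $C$ such that, for all $I$ and $\lambda$,
$$\ell\le C\Big(\sigma_\lambda+\sum_{j\in I}G_j+\sum_{j\notin I}H_j\Big)\quad\text{on }Q.$$
Minimizing over $I$ and $\lambda$ gives $\ell\le C(p+1)\Phi$, an exact penalty of the kind studied by Ye and Zhu (1995). Now apply (3.5).

The right inequality in (4.2) follows from $Q^I\subset Q$. For the left one, decompose a point of $Q_{r+p}$ successively by $D^1,\dots,D^p$, using positive weights. Each equality $G_j=0$ or $H_j=0$ defines a face of $Q$, so it persists in later decompositions. The original point is therefore a convex combination of points of the sets $Q_r\cap Q^I$. By (2.1), these sets equal $(Q^I)_r$. This is the facial argument of Balas (1998). □

Call a branch *improving* if $\phi<v$ somewhere on it. For an improving branch $I$ and $\lambda\in\Lambda$, define
$$
\begin{aligned}
M_{I\lambda}&=\{u\in Q^I:\sigma_\lambda(u)=\ell(u)=0\}=\{w\in M\cap P^I:\sigma_\lambda(w)=0\}\times\{v\},\\
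\rho_{I\lambda}&=\min\{\rho:\ \phi+\rho\sigma_\lambda\ge v\text{ on }P^I\},\\
\kappa_{I\lambda}&=\max_{u,u'\in M_{I\lambda}}\ \sum_i\lambda_i|a_i(u)-a_i(u')|,
\end{aligned}
$$
except that $\kappa_{I\lambda}=0$ if $M_{I\lambda}$ is empty.

Equivalently, $\rho_{I\lambda}$ is the least $\rho$ with $\ell\le\rho\sigma_\lambda$ on $Q^I$. It is finite by (4.1) and (V), and positive because the branch is improving. Some vertex $o$ of $Q^I$ satisfies $\ell(o)=\rho_{I\lambda}\sigma_\lambda(o)>0$.

Finally, put
$$\gamma=\max\{\rho_{I\lambda}\kappa_{I\lambda}:\ I\text{ improving},\ \lambda\in\Lambda\},\tag{4.3}$$
with $\gamma=0$ if no branch is improving. Thus $\gamma>0$ means that some improving branch contains a segment of solutions, with a common multiplier $\lambda$, along which some $a_i$ with $\lambda_i>0$ varies. Here $a_0$ is the follower's value and the other $a_i$ are its right-hand sides.

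### 4.1 The two rates

**Theorem 3** (Dichotomy) *Let the data be affine and satisfy (A1) and (A2).*

*(i) If $\gamma=0$, there are $C>0$ and $0<\theta<1$ with $\delta_r\le C\theta^r$ for all $r$.*

*(ii) If $\gamma>0$, then*
$$\frac{\gamma}{\sqrt{2\pi}}\le\liminf_{r\to\infty}\sqrt r\,\delta_r\le\limsup_{r\to\infty}\sqrt r\,\delta_r<\infty.$$

**Proof** (i) By (4.2), it suffices to bound $\ell$ on $X_r$ for an improving branch $X=Q^I$. We drop the index $I$.

The affine function $e_\lambda=2\rho_\lambda\sigma_\lambda-\ell$ satisfies $e_\lambda\ge\rho_\lambda\sigma_\lambda\ge\max\{\ell,0\}$ on $X$. Its zero set in $X$ is $M_\lambda$.

Let $\lambda_i>0$. Since $\kappa_\lambda=0$, the function $a_i$ has a constant value $a_{\lambda i}$ on $M_\lambda$. If $M_\lambda=\emptyset$, put $a_{\lambda i}=0$. By (V), there is one constant $C$ such that $|a_i-a_{\lambda i}|\le Ce_\lambda$ on $X$ for all these pairs. Define
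$$e_{\lambda i}=2e_\lambda+(a_i-a_{\lambda i})/C,\qquad\text{so that}\quad e_\lambda\le e_{\lambda i}\le3e_\lambda\ \text{ on }X.$$
List all the functions $e_\lambda$ and $e_{\lambda i}$ as $e^1,\dots,e^n$, and put
$$\chi=\prod_{j=1}^n(e^j)^{1/(2n)}.$$
Then $\chi\ge\sqrt{\max\{\ell,0\}}$, so $\ell\le\sqrt{\delta_0}\,\chi$ on $X$.

Let $u\in X$ satisfy $\ell(u)>0$, so that all $e^j(u)>0$. For $u'\in X$, put $s_j=e^j(u')/e^j(u)$. The arithmetic–geometric mean inequality for the numbers $\sqrt{s_j}$ gives
$$\frac{\mathcal E_\chi(u,u')}{\chi(u)}=\frac12+\frac1{2n}\sum_js_j-\prod_js_j^{1/(2n)}\ge\frac1{2n}\sum_j\big(1-\sqrt{s_j}\big)^2.$$
Choose $\eta>0$ with $10C\eta\rho_\lambda<1$ for all $\lambda$. There is then $\tau\in(0,1)$, independent of $u$, such that $|s_j-1|\le\eta$ for all $j$ on
$$Y=\{u'\in X:\mathcal E_\chi(u,u')<\tau\chi(u)\}.$$
Since $a_i=a_{\lambda i}+C(e_{\lambda i}-2e_\lambda)$, for $\lambda_i>0$ we obtain
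$$\tau_i:=\sup_Y|a_i-a_i(u)|\le5C\eta\,e_\lambda(u)\le10C\eta\rho_\lambda\,\sigma_\lambda(u)<\sigma_\lambda(u).$$
Hence $\sum_i\lambda_i\tau_i<\sigma_\lambda(u)$ for every $\lambda$. By Proposition 3(i), $Y$ lies in some $B_z$.

Proposition 2 now shows that $\ell\le\epsilon\chi$ on $X_r$ implies $\ell\le(1-\tau)\epsilon\chi$ on $X_{r+1}$. At points with $\ell\le0$ this conclusion is trivial. Induction proves (i).

(ii) The upper bound is in Proposition 4. For the lower bound, choose $X=Q^I$ and $\lambda$ attaining (4.3), and write $\gamma=\rho\kappa$. Take $u^0,u^1\in M_{I\lambda}$ attaining $\kappa$, and $o\in X$ with $\ell(o)=\rho\sigma_\lambda(o)>0$. Put
$$u(s,\zeta)=(1-s)u^0+su^1+\frac{\kappa\zeta}{\sigma_\lambda(o)}\Big(o-\frac{u^0+u^1}2\Big).$$
At this point $\sigma_\lambda=\kappa\zeta$ and $\ell=\gamma\zeta$. The points $u(s,0)$, $0\le s\le1$, lie in every $X_r$ and in no $B_z$.

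For $0<s<1$, let $\Omega(s)$ be the standard normal density evaluated at the standard normal $s$-quantile. This function is smooth and positive, tends to zero at both endpoints, and satisfies
$$\Omega\,\Omega''=-1,\qquad\max\Omega=\Omega(1/2)=1/\sqrt{2\pi}.\tag{4.4}$$
Fix $0<\eta<\Omega(1/2)$. On the compact interval $Z=\{\Omega\ge\eta\}$, put
$$J=\Omega-\eta,\qquad u_\epsilon(s)=u(s,\epsilon J(s)).$$
For small $\epsilon>0$, the arc $u_\epsilon(Z)$ lies in $\operatorname{conv}\{u^0,u^1,o\}\subset X$. We claim that there is $C>0$ such that, for all small $\epsilon$ and all $r$,
$$u_\epsilon(Z)\subset X_r\quad\Longrightarrow\quad u_{\epsilon'}(Z)\subset X_{r+1},\qquad\epsilon'=\epsilon-\tfrac12\epsilon^3-C\epsilon^4.\tag{4.5}$$

Fix $s\in Z$ and $z$. Since $u(s,0)\in X_r\setminus B_z$, it suffices to find $\zeta\ge\epsilon'J(s)$ with $u(s,\zeta)\in\operatorname{conv}(X_r\setminus B_z)$. This is immediate if $u_\epsilon(s)\notin B_z$.

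Otherwise $J(s)>0$. The endpoints of the arc are outside $B_z$, so there are $s_1<s<s_2$ in $Z$ with $u_\epsilon(s_1),u_\epsilon(s_2)\in\operatorname{bd}B_z$. Put $d=s_2-s_1$. As $J$ is Lipschitz on $Z$, Proposition 3(ii) gives
$$\kappa d-O(\epsilon d)\le\kappa\epsilon\big(J(s_1)+J(s_2)\big)\le2\kappa\epsilon J(s)+O(\epsilon d),$$
with constants independent of $s,z,r$. Thus
$$d\le2\epsilon J(s)(1+O(\epsilon)).$$
For small $\epsilon$ it follows that $\Omega\ge\Omega(s)-\eta=J(s)$ on $[s_1,s_2]$. By (4.4), $|J''|\le1/J(s)$ there. The chord joining $u_\epsilon(s_1)$ and $u_\epsilon(s_2)$ therefore contains a point $u(s,\zeta)$ with
$$\zeta\ge\epsilon\Big(J(s)-\frac{d^2}{8J(s)}\Big)\ge\big(\epsilon-\tfrac12\epsilon^3-O(\epsilon^4)\big)J(s).$$
Both ends of the chord lie in $X_r\setminus B_z$, which proves (4.5).

Iterate (4.5) from a small $\epsilon_0$. The resulting numbers $\epsilon_r$ decrease to zero and satisfy $\epsilon_{r+1}^{-2}-\epsilon_r^{-2}\to1$. Hence $\sqrt r\,\epsilon_r\to1$. Since
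$$\delta_r\ge\ell\big(u_{\epsilon_r}(1/2)\big)=\gamma\epsilon_r\big(1/\sqrt{2\pi}-\eta\big),$$
letting $\eta\to0$ completes the proof. □

### 4.2 The exact constant

The set $M$ is a finite union of polytopes. When these are points and segments, the lower bound in Theorem 3 is exact, whatever the number of variables and constraints.

**Theorem 4** (Exact asymptotics) *Under the assumptions of Theorem 3, suppose that $M$ has dimension at most one. Then*
$$\lim_{r\to\infty}\sqrt r\,\delta_r=\frac{\gamma}{\sqrt{2\pi}}.$$

**Proof** Only the upper bound remains. By (4.2), we may fix an improving branch $X=Q^I$ and drop $I$. Each $M_\lambda$ is the zero set in $X$ of the nonnegative affine function $2\rho_\lambda\sigma_\lambda-\ell$. It is therefore empty, a vertex or an edge of $X$. Put $M^*=\bigcup_\lambda M_\lambda$.

Choose $\gamma'>\gamma$ and $\eta>0$ with $(1-2\eta)\gamma'>\gamma$. Define
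$$J(s)=\gamma'\,\Omega\big(\eta+(1-2\eta)s\big),\qquad0\le s\le1.$$
Extend $J$ to $\mathbb R$ by its second-order Taylor polynomials at the endpoints. Then $J\in C^2$ and $J''<0$. On $[0,1]$, (4.4) gives
$$0<J\le\gamma'/\sqrt{2\pi},\qquad J\,|J''|>\gamma^2.\tag{4.6}$$
For a $C^2$ function $\chi$ with negative definite Hessian, put
$$N_\lambda(\chi,u)=\sum_i\lambda_i\big\langle\nabla a_i,(-\nabla^2\chi(u))^{-1}\nabla a_i\big\rangle^{1/2}.$$

*Step 1.* We construct finitely many such functions $\chi_\nu$, positive on $X$, whose minimum $\chi$ satisfies $\chi\le\gamma'/\sqrt{2\pi}+\eta$ on $X$ and
$$u\in M_\lambda,\ \ \chi_\nu(u)=\chi(u)\quad\Longrightarrow\quad\rho_\lambda N_\lambda(\chi_\nu,u)<\sqrt{\chi(u)}.\tag{4.7}$$
For a face $E$ of $X$, let $e_E$ be an affine function that is nonnegative on $X$ and has zero set $E$ in $X$. Fix $0<m<\min_{[0,1]}J$.

For each vertex $o$ of $X$ in $M^*$, put
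$$\chi_o(u)=m-A\|u-o\|^2+Be_{\{o\}}(u).$$
First choose $A$ so large that $\rho_\lambda N_\lambda(\chi_o,\cdot)<\sqrt m$ for all $\lambda$. Then use (V) to choose $B$ with $\chi_o\ge m$ on $X$. These functions satisfy (4.7).

For each edge $E$ among the sets $M_\lambda$, choose affine coordinates $(s,\zeta)\in\mathbb R\times\mathbb R^N$ in which $E=[0,1]\times\{0\}$. With new constants $A$ and $B$, put
$$\chi_E=J(s)-A\|\zeta\|^2+Be_E.$$
The quantity $N_\lambda$ is invariant under affine changes of coordinates. If $M_\lambda=E$, it therefore tends to $\kappa_\lambda/\sqrt{|J''(s)|}$, uniformly on $E$, as $A\to\infty$. By (4.6), we can fix $A$ so that $\rho_\lambda N_\lambda(\chi_E,\cdot)<\sqrt{\chi_E}$ on $E$ for all such $\lambda$.

Next choose $B$ so large that
$$\chi_E>0\ \text{ on }X,\qquad\chi_E>\min_o\chi_o\ \text{ on }M^*\setminus\operatorname{ri}E.$$
This is possible because both sets are compact and both inequalities already hold at their points with $e_E=0$. If $\chi_E$ attains the minimum at $u\in M_\lambda$, then $u\in\operatorname{ri}E$, and so $M_\lambda=E$. Thus $\chi_E$ satisfies (4.7).

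Finally, add a quadratic with negative definite Hessian whose values on $X$ lie strictly between $\gamma'/\sqrt{2\pi}$ and $\gamma'/\sqrt{2\pi}+\eta$. By (4.6), it never attains the minimum on $M^*$. This completes the construction.

*Step 2.* There is $\bar\epsilon\in(0,1)$ with the following property. If $0<\epsilon\le\bar\epsilon$, $u\in X$, $\ell(u)\ge\epsilon\chi(u)$ and $\chi_\nu(u)=\chi(u)$, then
$$Y=\{u'\in X:\mathcal E_{\chi_\nu}(u,u')<\tfrac12\epsilon^2\chi(u)\}$$
lies in some $B_z$.

Suppose not. By Proposition 3(i), after passing to subsequences there are counterexamples $\epsilon_n\to0$ and $u_n\to u$, with fixed $\nu$ and $\lambda$, such that
$$\sigma_\lambda(u_n)\le\sum_i\lambda_i\sup_{Y_n}|a_i-a_i(u_n)|.$$
Strong concavity of $\chi_\nu$ on $X$ gives $\|u'-u_n\|=O(\epsilon_n)$ on $Y_n$. By Taylor's formula, uniformly for $u'\in Y_n$,
$$\big\langle-\nabla^2\chi_\nu(u)(u'-u_n),\,u'-u_n\big\rangle\le(1+o(1))\,\epsilon_n^2\chi(u).$$
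The Cauchy–Schwarz inequality for this quadratic form yields
$$\epsilon_n\chi(u_n)\le\ell(u_n)\le\rho_\lambda\sigma_\lambda(u_n)\le(1+o(1))\,\epsilon_n\,\rho_\lambda N_\lambda(\chi_\nu,u)\sqrt{\chi(u)}.$$
Hence $\ell(u)=\sigma_\lambda(u)=0$, that is, $u\in M_\lambda$. Division by $\epsilon_n$ gives $\sqrt{\chi(u)}\le\rho_\lambda N_\lambda(\chi_\nu,u)$ in the limit. Since $\chi_\nu(u)=\chi(u)$, this contradicts (4.7).

*Step 3.* Let $0<\epsilon\le\bar\epsilon$. Then
$$\ell\le\frac{\epsilon}{1-\epsilon^2/2}\,\chi\ \text{ on }X_r\quad\Longrightarrow\quad\ell\le\epsilon\chi\ \text{ on }X_{r+1}.\tag{4.8}$$
Indeed, let $u\in X_{r+1}$ satisfy $\ell(u)\ge\epsilon\chi(u)$, and choose $\nu$ with $\chi_\nu(u)=\chi(u)$. Since $\chi\le\chi_\nu$, Step 2 allows us to apply Proposition 2 to $\chi_\nu$. It gives $\ell(u)\le\epsilon\chi(u)$.

As $\delta_r\to0$ and $\min_X\chi>0$, we have $\ell\le\bar\epsilon\chi$ on some $X_{r_0}$. Put $\epsilon_{r_0}=\bar\epsilon$, and define $\epsilon_{r+1}\in(0,\epsilon_r)$ by
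$$\epsilon_r=\frac{\epsilon_{r+1}}{1-\epsilon_{r+1}^2/2}.$$
Then $\epsilon_{r+1}^{-2}-\epsilon_r^{-2}=1-\epsilon_{r+1}^2/4$, so $\sqrt r\,\epsilon_r\to1$. By (4.8),
$$\limsup_{r\to\infty}\sqrt r\,\max_{X_r}\ell\le\max_X\chi\le\gamma'/\sqrt{2\pi}+\eta.$$
Let $\eta\to0$ and then $\gamma'\to\gamma$. □

### 4.3 Zero gap at a finite depth

Suppose that $M=\{\bar w\}$. Then $\gamma=0$, so the gap decays at least geometrically. Define
$$I^+=\{i:\lambda_i>0\text{ for some }\lambda\in\Lambda\text{ with }\sigma_\lambda(\bar w)=0\}.$$

**Theorem 5** (Finite depth) *Under the assumptions of Theorem 3, let $M=\{\bar w\}$. Then $\delta_r=0$ for some $r$ if and only if, for every branch $P^I$ containing $\bar w$,*
$$w\in P^I,\ \ \phi(w)<v\quad\Longrightarrow\quad a_i(w)\ge a_i(\bar w)\ \text{ for all }i\in I^+.\tag{4.9}$$
*If (4.9) fails, there are $c>0$ and $0<\theta<1$ with $\delta_r\ge c\theta^r$ for all $r$.*

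**Proof** Put $\bar u=(\bar w,v)$, and suppose first that (4.9) fails. Then there are a branch $X=Q^I$ containing $\bar u$, a point $o\in X$ with $\ell(o)>0$, and $\lambda\in\Lambda$ with $\sigma_\lambda(\bar u)=0$, such that
$$\kappa:=\sum_i\lambda_i|a_i(o)-a_i(\bar u)|>\sum_i\lambda_i\big(a_i(o)-a_i(\bar u)\big)=\sigma_\lambda(o)=:\sigma>0.$$
Put $\theta=(\kappa-\sigma)/(\kappa+\sigma)$ and $u(s)=\bar u+s(o-\bar u)$.

Let $s>0$ and $u(s)\in X_r$. If $u(s)\in B_z$, then $u(s')\in\operatorname{bd}B_z$ for some $0\le s'<s$. Proposition 3(ii) gives $\kappa(s-s')\le\sigma(s+s')$, that is, $s'\ge\theta s$. Whether or not $u(s)\in B_z$, it follows that $u(\theta s)\in\operatorname{conv}(X_r\setminus B_z)$. Hence $u(\theta s)\in X_{r+1}$, and induction gives $\delta_r\ge\ell(o)\theta^r$.

Now assume (4.9). By (4.2), it suffices to prove that every face $X$ of every $Q^I$ satisfies $\ell\le0$ on $X_r$ for large $r$. We use induction on $\dim X$.

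By Theorem 2 and uniqueness, the compact sets $Q_r\cap\{\ell\ge0\}$ decrease to $\{\bar u\}$. The claim is therefore clear if $\bar u\notin X$. It is also clear if $\ell\le0$ on $X$. These two cases cover dimension zero, and we assume that neither occurs.

Let $I'$ consist of the indices $i\in I^+$ for which $a_i$ is not constant on $X$. Every $\lambda$ with $\sigma_\lambda(\bar u)=0$ has $\lambda_i>0$ for some $i\in I'$. Otherwise $\sigma_\lambda$ would vanish on $X$, and (4.1) would give $\ell\le0$ there.

Choose $\eta>0$ smaller than all positive numbers $\sigma_\lambda(\bar u)$. For $\epsilon>0$, put
$$\tau_i=-\epsilon\ \ (i\in I'),\qquad\tau_i=0\ \ (i\in I^+\setminus I'),\qquad\tau_i=\eta\ \ (i\notin I^+).$$
Then $\langle\lambda,\tau\rangle<\sigma_\lambda(\bar u)$ for all $\lambda$. By Proposition 3(i), some $z$ satisfies
$$X\setminus B_z\subset\bigcup_{i\in I'}\{a_i\le a_i(\bar u)+\epsilon\}\ \cup\ \bigcup_{i\notin I^+}\{a_i\le a_i(\bar u)-\eta\}.$$
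The second union is closed, does not depend on $\epsilon$, and omits $\bar u$. For large $r$, we therefore have $\ell<0$ on its intersection with $X_r$. Letting $\epsilon\to0$ and using compactness, we obtain
$$\max_{X_{r+1}}\ell\le\max\Big\{0,\ \max_{i\in I'}\ \max_{X_r\cap X^{(i)}}\ell\Big\},\qquad X^{(i)}=X\cap\{a_i\le a_i(\bar u)\}.$$

If $a_i<a_i(\bar u)$ somewhere on $X$, then $X^{(i)}$ is the closure of the set of such points. By (4.9), $\ell\le0$ on $X^{(i)}$. Otherwise $X^{(i)}$ is a proper face of $X$. By (2.1) and the induction hypothesis, $\ell\le0$ on $X_r\cap X^{(i)}$ for large $r$. This completes the induction. □

**Example 2** Take the constraints of Example 1. Here $a=(y,-x,0)$, $b(z)=(z,-z,z-2)$ and
$$\Lambda=\{(\tfrac12,\tfrac12,0),\ (0,\tfrac12,\tfrac12)\}.$$
The corresponding functions $\sigma_\lambda$ are $(y-x)/2$ and $(2-x)/2$. The second is positive on $P$.

(a) Let $F=(2x-y,\,-y)$. Every feasible point is efficient. Take $\bar w=(c,c)$ with $0<c<1$, and $\bar F=F(\bar w)$. Then $M=\{\bar w\}$ and $I^+=\{0,1\}$. The point $(c+\epsilon,c+3\epsilon)$ violates (4.9) for small $\epsilon>0$. By Theorems 3 and 5, the gap lies between two geometric sequences and never vanishes.

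(b) Replace the two objectives by their mean $F=x-y$, and take $\bar F=0$. Now $M=K$, and the first multiplier has $\rho=2$ and $\kappa=1$. Theorem 4 gives
$$\delta_r\sim\sqrt{\frac2{\pi r}}.$$
Inequality (3.4), with $\rho=2$, $L=1$ and $R=1/\sqrt2$, gives $\delta_r\le\sqrt{2/r}$. The general bound is thus optimal up to a factor of at most $\sqrt\pi$.

(c) Add to (b) the equilibrium constraint with $G=x$ and $H=y-x$. Neither $P$ nor $K$ changes. The only improving branch is now $\{x=0\}$, and it contains just one point of $M$. Hence $\gamma=0$, and the gap decays at least geometrically.

## 5 Conclusion

Treating the pieces of $\Psi$ as disjunctions restores weak duality. Under (A1) and (A2), iteration closes the gap at every weakly efficient solution in the limit. For affine data no rate lies strictly between geometric decay and $r^{-1/2}$, and $\gamma$ determines which occurs.

We have determined the limiting constant only when $\dim M\le1$, and characterized a zero gap at finite depth only when $M$ is a single point. Both questions remain open for larger solution sets. Our results measure the depth of the dual, not the cost of solving it.
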